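# Semi-Supervised Classification: the Case When the Learning Rate Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal learning rate under the 0–1 loss in smooth parametric models whose unlabeled data has positive definite Fisher information. With $n$ labeled and $m$ unlabeled samples and $N=n+m$, Zhu (2020) gave the rate $O(1/N)$ under Massart's noise condition. We impose Tsybakov's condition with exponent $\kappa$ uniformly over the model, and show that the optimal rate is discontinuous in $\kappa$. For infinitely smooth models it jumps at every odd integer. Writing $J=\lceil(1+\kappa)/2\rceil$, the worst-case exponent of $1/N$ is $\max\{J-\frac12,\,J\frac{1+\kappa}{2+\kappa}\}$, and the exponent at almost every parameter is $J$. With $k$ derivatives, both exponents are capped at $k/2$. We also show that in every infinitely smooth model of this kind, the optimal average risk either has the exact order of an integer power of $1/N$, or is smaller than every power.

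## 1 INTRODUCTION

In a parametric model, an unlabeled sample can be worth a constant fraction of a labeled one. Zhu (2020) obtained the excess risk $O(1/N)$ when the densities are twice differentiable, the marginal has positive definite Fisher information, and some moment conditions hold. For the 0–1 loss, his result also requires Massart's condition on the whole parameter set, and it comes with no lower bound. We ask how far this noise condition can be weakened, and how far the rate can be improved.

The effect of noise on classification has a large literature. Under the margin condition of Mammen and Tsybakov (1999) and Tsybakov (2004), VC classes can be learned at rate $n^{-(1+\kappa)/(2+\kappa)}$ up to logarithms (Massart and Nédélec, 2006; see also Hanneke et al., 2026). Audibert and Tsybakov (2007) obtain $n^{-(1+\kappa)/2}$ when the conditional probabilities can be estimated at the parametric rate with uniform sub-Gaussian tails. Both exponents are continuous in $\kappa$. We find that neither is the right one for smooth parametric models. Section 6 gives a detailed comparison.

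Our approach is to fix a feature $x$ and follow its Bayes label as the parameter moves. The label can change only by passing through a tie. A noise condition that holds at all parameters limits the mass of near-ties, and so forces the density at $x$ to vanish where the label changes. A smooth nonnegative function vanishes to even order, while a function that changes sign vanishes to odd order. These two parity constraints produce the jumps.

We prove the following results.

- We give upper bounds for every noise exponent $\kappa$ and every smoothness $k\ge2$ (Theorem 1). They are attained by one learner that knows neither number. For $k\ge3$, the worst-case rate is $N^{-2/3}$ at $\kappa=1$ and $N^{-3/2}$ for $1<\kappa\le2$.
- We construct models in which no learner improves on these bounds by a prescribed vanishing factor (Theorem 2). For twice differentiable models, the rate $1/N$ is therefore guaranteed at every parameter exactly when $\kappa>1$, and it cannot be improved even under Massart's condition.
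- We find the optimal average rate of each individual infinitely smooth model, with no noise condition, and show that its exponent is an integer or infinite (Theorem 3).

## 2 PROBLEM STATEMENT

Let $(\mathcal X,\mu)$ be a $\sigma$-finite measure space and $\mathcal Y$ a finite set of at least two labels. The parameter set $\Lambda\subset\mathbb R^d$ is nonempty, bounded, open and convex. The densities $p_\theta(x,y)$ are defined for $\theta$ in an open set $\Omega\supset\overline\Lambda$, and $p_\theta(x)=\sum_yp_\theta(x,y)$. Fix $\rho>0$ such that the closed $\rho$-neighbourhood of $\overline\Lambda$ lies in $\Omega$.

The excess risk of a hypothesis $w:\mathcal X\to\mathcal Y$ under the 0–1 loss is
$$
R_\theta(w)=\int\Big(\max_yp_\theta(x,y)-p_\theta(x,w(x))\Big)\,\mu(dx).
$$
A learner knows the model but not $\theta$, and may be randomized. It receives $n$ labeled and $m=m(n)\ge0$ unlabeled independent samples. We write $\mathcal R_n(\theta)$ for its expected excess risk. We put $N=n+m$ and assume $\log N=o(n)$. This covers the regimes $m=0$, $m\sim\alpha n$ and $m\sim n^{1+\gamma}$ of Zhu (2020). The model never depends on $n$.

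**Condition S (Smoothness $k$, with $2\le k\le\infty$).** For every $(x,y)$, the function $\theta\mapsto p_\theta(x,y)$ is $C^k$ on $\Omega$. For each finite $i\le k$, its partial derivatives of orders $0,\dots,i$ are bounded on $\Omega$ by a $\mu$-integrable function of $x$.

We write $H(x)$ for this bound, taken for the highest order used in the argument at hand. Let $g_\theta(x)$ be the difference between the largest and the second largest of the numbers $p_\theta(x,y)$, so that $g_\theta(x)=0$ at a tie.

**Condition M (Noise exponent $\kappa\ge0$).** There is a constant $M$ such that
$$
\mathbb P_\theta\{g_\theta(X)\le t\,p_\theta(X)\}\le Mt^\kappa\qquad\text{for all }\theta\in\Lambda,\ 0<t\le1 .
$$

For $\kappa=0$ this is no restriction. By $\kappa=\infty$ we mean that for some $t>0$ the probability is zero for all $\theta\in\Lambda$. This is Massart's condition, and it implies Condition M for every finite $\kappa$. The most likely label is allowed to depend on $\theta$, since otherwise there would be nothing to learn.

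Throughout,
$$
J=\Big\lceil\frac{1+\kappa}2\Big\rceil,\qquad\text{so that}\qquad 2J-3<\kappa\le2J-1\quad\text{for finite }\kappa. \tag{1}
$$
The letters $c,C$ denote positive constants that may depend on the model and change from line to line.

## 3 UPPER BOUNDS ON RISKS

This section bounds the cost of using the Bayes hypothesis of a wrong parameter. When $x$ is fixed, we regard
$$
p_y(\theta)=p_\theta(x,y),\qquad f(\theta)=p_\theta(x),\qquad g(\theta)=g_\theta(x)
$$
as functions of $\theta$. A label $y$ is *maximal* at $\theta$ if $p_y(\theta)=\max_zp_z(\theta)$. A function has *order at least $i$* at a point if all its partial derivatives of order less than $i$ vanish there. Otherwise it has *order at most $i-1$*.

Ties must be broken with some care. Let $F_y=F_y(x)$ be the closure in $\Lambda$ of the interior of the set on which $y$ is maximal. When finitely many closed sets cover $\Lambda$, the union of their interiors is dense. Hence the sets $F_y$ cover $\Lambda$. Order the labels, and let $w_\theta(x)$ be the first $y$ with $\theta\in F_y(x)$. Then $w_\theta$ is a Bayes hypothesis. It is jointly measurable in $(\theta,x)$, because maximality on a rational ball can be checked at rational points.

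**Definition 1 (Contact order).** A *contact point* of two distinct labels $y,y'$ is a point of $F_y\cap F_{y'}$. The model has *contact order at least $i$* if, for $\mu$-almost every $x$ and all $y\ne y'$, the function $p_y-p_{y'}$ has order at least $i$ at every contact point of $y,y'$.

Every model has contact order at least $1$.

**Lemma 1 (Low noise forces high contact order).** *Assume Conditions S and M with $k$ and $\kappa$ finite. For $\mu$-almost every $x$, at every contact point of two labels $y,y'$:*

*(a) $f$ has order at least $\min\{k,2J-2\}$;*

*(b) $p_y-p_{y'}$ has order at least $\min\{k,2J-1\}$.*

**Remark 1.** For $\kappa>1$, the Bayes label of $x$ can change only at parameters where $p_\theta(x)=0$. A uniform noise condition thus implies a form of low-density separation, which is usually a separate assumption in semi-supervised learning (Rigollet, 2007).

The proof reduces to one dimension. A *tube* with direction $v\ne0$ is a set $\{\zeta+uv:\zeta\in V,\ u\in I\}\subset\Lambda$, where $I$ is an open interval and $V$ is a nonempty open subset of a hyperplane transversal to $v$. Its *fibres* are the segments obtained by fixing $\zeta$. A point of a fibre is a *switch* between distinct labels $z,z'$ if $z$ is maximal along a sequence approaching it from one side, and $z'$ is maximal along a sequence approaching it from the other side.

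**Lemma 2 (Reduction to lines).** *Assume Condition S. Fix $x$, a contact point $\xi$ of $y,y'$, and a finite $i\le k$. Consider either of the following cases.*

*(i) The function $p_y-p_{y'}$ has order at most $i$ at $\xi$. Let $\mathcal A$ consist of the labels $z$ for which $p_z-p_y$ has order at least $i+1$ at $\xi$. The test functions are the differences $p_z-p_{z'}$ with $z\in\mathcal A$, $z'\notin\mathcal A$.*

*(ii) The function $f$ has order at most $i$ at $\xi$, and $\{\theta\in\Lambda:g=0<f\}$ is Lebesgue null. Let $\mathcal A=\{y\}$. The only test function is $f$.*

*Then there is a tube with direction in $\mathbb Q^d$ such that every fibre contains a switch between a label in $\mathcal A$ and a label outside $\mathcal A$. Moreover, the restriction of each test function to each fibre has order at most $i$ at every point.*

Section A of the Supplementary Materials contains the proof.

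**Proof of Lemma 1.** The case $J=1$ is trivial, so let $J\ge2$. Below, $t\to0$ along the reciprocals of the integers. Integrating Condition M over $\Lambda$ and applying Fatou's lemma gives, for almost every $x$,
$$
\liminf_{t\to0}\ t^{-\kappa}\int_\Lambda f\,\mathbf 1\{g\le tf\}\,d\theta<\infty . \tag{2}
$$
Fix such an $x$. Then $\{g=0<f\}$ is null. By Fubini's theorem and Fatou's lemma, every tube has a fibre on which the one-dimensional version of (2) holds. Call such a fibre good.

We claim that at a switch between $z$ and $z'$ on a good fibre, the restrictions of $f$ and $p_z-p_{z'}$ satisfy (a) and (b). Place the switch at $u=0$, and suppose that $f$ has exact order $i<\min\{k,2J-2\}$ there. Since $f\ge0$, the number $i$ is even, and so $i\le2J-4$. Since $0\le p_y\le f$ and $i+1\le k$, Taylor's formula gives
$$
p_y=\beta_yu^i+O(|u|^{i+1})\quad\text{for every label }y,\qquad\sum_y\beta_y>0 .
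$$
Each of $z,z'$ is maximal along a sequence tending to $0$, so $\beta_z=\beta_{z'}=\max_y\beta_y$. It follows that $g=O(|u|^{i+1})$. For small $t$ we therefore have $g\le tf$ on an interval $|u|\le ct$, and
$$
\int f\,\mathbf 1\{g\le tf\}\,du\ge ct^{i+1}\ge ct^{2J-3}.
$$
As $\kappa>2J-3$, this is impossible on a good fibre. Hence (a) holds at the switch.

It follows that $p_z-p_{z'}$ also has order at least $\min\{k,2J-2\}$, which is (b) when $k\le2J-2$. If $k\ge2J-1$, its order cannot be exactly the even number $2J-2$, because it would then have the same strict sign on both sides of the switch. This proves the claim.

If (a) failed at a contact point, we could apply case (ii) of Lemma 2 with $i=\min\{k,2J-2\}-1$. If (b) failed, we could apply case (i) with $i=\min\{k,2J-1\}-1$. Either way, a good fibre of the resulting tube would contradict the claim. $\square$

**Lemma 3 (Cost of a wrong parameter).** *Assume Condition S, and let $\theta,\theta'\in\Lambda$ satisfy $|\theta-\theta'|\le\delta$.*

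1. *If the contact order is at least $i$, with $1\le i\le k$ finite, then $R_\theta(w_{\theta'})\le C\delta^i$.*
2. *If moreover $i+1\le k$, then $R_\theta(w_{\theta'})\le\delta^{i+1}\Gamma_\delta(\theta)$, for functions $\Gamma_\delta\ge0$ that satisfy*
$$
\sup_{\delta>0}\Gamma_\delta(\theta)<\infty\ \text{ for almost every }\theta,\qquad\sup_{\delta>0}\int_\Lambda\Gamma_\delta\,d\theta<\infty .
$$
3. *If Condition M holds with $\kappa$ finite and $2J\le k$, then $R_\theta(w_{\theta'})\le C\delta^{2J(1+\kappa)/(2+\kappa)}$.*

**Proof.** The excess risk is at most $1$, so we may assume that $\delta$ is small. We have $R_\theta(w_{\theta'})=\int D\,d\mu$, where
$$
D(x)=p_\theta(x,w_\theta(x))-p_\theta(x,w_{\theta'}(x)).
$$
Fix $x$. The segment $[\theta,\theta']$ is connected and is covered by the closed sets $F_y$. Hence there is a chain of distinct labels from $w_\theta(x)$ to $w_{\theta'}(x)$ in which any two consecutive labels $z,z'$ have a contact point $\xi\in[\theta,\theta']$. We estimate each link and sum along the chain.

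*Item 1.* Taylor's formula at $\xi$ gives $|p_z(\theta)-p_{z'}(\theta)|\le CH\delta^i$. Now sum and integrate.

*Item 2.* Consider the finitely many functions $h=\partial^\alpha(p_z-p_{z'})$ with $z\ne z'$ and $|\alpha|=i-1$. They are $C^2$. Those that belong to a link vanish at its contact point $\xi$, so
$$
\sup_{[\xi,\theta]}|h|\le\delta|\nabla h(\theta)|+CH\delta^2 . \tag{3}
$$
Taylor's formula at $\xi$ then gives
$$
|p_z(\theta)-p_{z'}(\theta)|\le C\delta^{i-1}\sum_h\big(\delta|\nabla h(\theta)|+H\delta^2\big), \tag{4}
$$
where the sum is over the functions of that link.

Let $\varepsilon=2\sqrt d\,\delta\le\rho$, and write $T_l\phi(\theta)=\phi(\theta+\varepsilon\mathbf e_l)+\phi(\theta-\varepsilon\mathbf e_l)-2\phi(\theta)$ for the second difference in coordinate $l$. The identity $|a+b|+|a-b|=2\max\{|a|,|b|\}$ shows that every $h$ satisfies
$$
T_l|h|(\theta)\ge2\big(\varepsilon|\partial_lh(\theta)|-|h(\theta)|\big)_+-CH\delta^2 . \tag{5}
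$$
For some $l$ we have $\varepsilon|\partial_lh(\theta)|\ge2\delta|\nabla h(\theta)|$. For the functions of a link, (3) and (5) therefore give
$$
\delta|\nabla h(\theta)|\le\sum_lT_l|h|(\theta)+CH\delta^2 .
$$
For all other $h$, the right side is nonnegative by (5). Put $\Psi(\theta)=\int\sum_h|h(\theta)|\,\mu(dx)$, summing over all $h$. From (4) we obtain
$$
R_\theta(w_{\theta'})\le\delta^{i+1}\Gamma_\delta(\theta),\qquad\Gamma_\delta=C\Big(C+\delta^{-2}\sum_lT_l\Psi\Big).
$$

The function $\Psi$ is Lipschitz, and (5) gives $T_l\Psi\ge-C\varepsilon^2$. Hence $\Psi+C|\theta|^2$ is convex along each coordinate line in $\Lambda$. A convex function of one variable has a second-order Taylor expansion almost everywhere. By Fubini's theorem, $\sup_\delta\Gamma_\delta<\infty$ almost everywhere.

Finally, let $(u_0,u_1)$ be the intersection of $\Lambda$ with a line in coordinate direction $l$, and put $G(u)=\Psi(u+\varepsilon)-\Psi(u)$ on that line. Then
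$$
\int_{u_0}^{u_1}T_l\Psi=\int_{u_1-\varepsilon}^{u_1}G-\int_{u_0-\varepsilon}^{u_0}G\le C\varepsilon^2 ,
$$
which bounds $\int_\Lambda\Gamma_\delta$.

*Item 3.* Consider a link, and write $\theta=\xi+\delta'v$ with $|v|=1$ and $0\le\delta'\le\delta$. By Lemma 1(a) and $0\le p_z\le f$, we can factor
$$
p_z(\xi+uv)=u^{2J-2}q_z(u),\qquad-\rho\le u\le\delta'+\rho .
$$
For $J=1$ this is the definition of $q_z$. For $J\ge2$,
$$
q_z(u)=\frac1{(2J-3)!}\int_0^1(1-\tau)^{2J-3}\,\partial_v^{2J-2}p_z(\xi+\tau uv)\,d\tau .
$$
Since $k\ge2J$, the function $q_z$ is nonnegative and $C^2$, with $q_z,|q_z''|\le CH$. Lemma 1(b) gives $q_z(0)=q_{z'}(0)$. By Lemma 4 below,
$$
\big|\sqrt{p_z(\theta)}-\sqrt{p_{z'}(\theta)}\big|\le C\sqrt H\,\delta^J .
$$
Summing along the chain, we find $D(x)^2\le CH(x)\,p_\theta(x)\,\delta^{2J}$.

If $D(x)>0$, then $D(x)\ge g_\theta(x)$. Splitting the integral according to whether $D(x)\le tp_\theta(x)$ gives
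$$
\int D\,d\mu\le t\,\mathbb P_\theta\{g_\theta(X)\le tp_\theta(X)\}+\frac1t\int_{p_\theta(x)>0}\frac{D(x)^2}{p_\theta(x)}\,\mu(dx)\le Mt^{1+\kappa}+\frac{C\delta^{2J}}t .
$$
Take $t=\delta^{2J/(2+\kappa)}$. $\square$

The last step used a classical inequality of Glaeser (1963), whose short proof we recall.

**Lemma 4.** *Let $q\ge0$ be $C^2$ on $[u_0-\rho,u_1+\rho]$, with $q,|q''|\le K$. Then $\sqrt q$ is Lipschitz on $[u_0,u_1]$ with constant $C_\rho\sqrt K$.*

**Proof.** For $u\in[u_0,u_1]$ and $0\le t\le\rho$, Taylor's formula gives $0\le q(u)-t|q'(u)|+Kt^2/2$. If $q(u)>0$, the choice $t=\rho\sqrt{q(u)/K}$ yields $|q'(u)|\le(1/\rho+\rho/2)\sqrt{Kq(u)}$. If $q(u)=0$, then $q'(u)=0$. Differentiate $\sqrt{q+\varepsilon}$ and let $\varepsilon\to0$. $\square$

## 4 THE CASE WHEN THE LEARNING RATE JUMPS

Let $I_X(\theta)$ and $I_{XY}(\theta)$ be the Fisher information matrices of an unlabeled and a labeled sample. They are finite by Lemma 4. The next condition is Zhu's assumption on $I_X$, imposed on the whole parameter set, together with identifiability from labeled data.

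**Condition I.** The matrix $I_X(\theta)$ is positive definite for all $\theta\in\overline\Lambda$, and distinct points of $\overline\Lambda$ give distinct joint distributions.

Define
$$
r=\max\Big\{J-\frac12,\ J\,\frac{1+\kappa}{2+\kappa}\Big\},\qquad r_k=\min\Big\{r,\frac k2\Big\},\qquad s_k=\min\Big\{J,\frac k2\Big\},
$$
with $r=J=\infty$ when $\kappa=\infty$.

**Theorem 1 (Learning rate).** *Assume Conditions S, M and I, with $k$ finite and $0\le\kappa\le\infty$. There is a learner, not depending on $k$ or $\kappa$, with the following properties.*

1. *(Every parameter) $\sup_{\theta\in\Lambda}\mathcal R_n(\theta)=O(N^{-r_k})$.*
2. *(Almost every parameter) $\mathcal R_n(\theta)=O(N^{-s_k})$ for Lebesgue almost every $\theta\in\Lambda$.*

**Remark 2.** When $k\ge2J$, the first few exponents are as follows.

| $\kappa$ | $[0,1]$ | $(1,2]$ | $[2,3]$ | $(3,4]$ | $[4,5]$ |
|---|---|---|---|---|---|
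| every $\theta$ | $\frac{1+\kappa}{2+\kappa}$ | $\frac32$ | $2\cdot\frac{1+\kappa}{2+\kappa}$ | $\frac52$ | $3\cdot\frac{1+\kappa}{2+\kappa}$ |
| almost every $\theta$ | $1$ | $2$ | $2$ | $3$ | $3$ |

The first exponent jumps from $2/3$ to $3/2$ at $\kappa=1$, from $8/5$ to $5/2$ at $\kappa=3$, and from $18/7$ to $7/2$ at $\kappa=5$.

**Remark 3.** Under Massart's condition with $m\sim n^{1+\gamma}$, the bound is $O(n^{-k(1+\gamma)/2})$. Zhu's rate is the case $k=2$, and in that case any $\kappa>1$ suffices.

To use Lemma 3 we need an estimator of $\theta$. A standard moment estimator is enough, and Section B of the Supplementary Materials gives the details.

**Lemma 5 (Parameter estimation).** *Under Conditions S and I, there is an estimator $\hat\theta\in\Lambda$ with the following property. For each $\theta\in\Lambda$ there is an event $\mathcal G$ such that*
$$
\mathbb P_\theta(\mathcal G^c)\le Ce^{-cn},\qquad\mathbb P_\theta\big(\mathcal G\cap\{\sqrt N\,|\hat\theta-\theta|\ge u\}\big)\le Ce^{-cu^2}\quad\text{for all }u\ge0 .
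$$
*The constants do not depend on $\theta$.*

**Proof of Theorem 1.** The learner outputs $w_{\hat\theta}$. By Lemma 5,
$$
\mathcal R_n(\theta)\le Ce^{-cn}+C\sum_{l\ge1}e^{-c(l-1)^2}\sup_{\theta'\in\Lambda,\ |\theta'-\theta|\le l/\sqrt N}R_\theta(w_{\theta'}). \tag{6}
$$
Since $\log N=o(n)$, the first term is smaller than every power of $1/N$. If $\kappa=\infty$, replace it by a finite $\kappa\ge k$, which changes neither $r_k$ nor $s_k$.

If $k\le2J-1$, then $r_k=s_k=k/2$. The contact order is at least $k$ by Lemma 1, and Item 1 of Lemma 3 gives both claims.

If $k\ge2J$, then $r_k=r$ and $s_k=J$. The contact order is at least $2J-1$. Items 1 and 3 of Lemma 3 bound the supremum in (6) by $C(l/\sqrt N)^{2r}$. Item 2 bounds it by $C(\theta)(l/\sqrt N)^{2J}$ for almost every $\theta$. Summing over $l$ finishes the proof. $\square$

## 5 LOWER BOUND

We now show that both exponents of Theorem 1 are optimal. The lower bounds hold at parameters that do not move with $n$, so they also apply to pointwise statements about a learner.

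**Theorem 2 (Optimality of the exponents).** *Fix a finite $k\ge2$, an exponent $0\le\kappa\le\infty$, the sequence $m(n)$, and positive numbers $\epsilon_n\to0$. There is a model with $d=1$ and two labels that satisfies Conditions S, M and I, has $I_{XY}>I_X$, and has the following properties for every learner.*

1. *For all $\theta$ in a dense $G_\delta$ subset of $\Lambda$,*
$$\limsup_{n\to\infty}\frac{\mathcal R_n(\theta)}{\epsilon_nN^{-r_k}}=\infty .$$
2. *For almost every $\theta\in\Lambda$,*
$$\limsup_{n\to\infty}\frac{\mathcal R_n(\theta)}{\epsilon_nN^{-s_k}}=\infty .$$

*If $k\ge2J$, the densities are polynomials in $\theta$, and Condition S holds with $k=\infty$.*

Theorem 2 concerns the hardest models in each class. For the average risk, we can find the rate of every infinitely smooth model. Let
$$
\overline{\mathcal R}_n=\inf_{\text{learners}}\int_\Lambda\mathcal R_n(\theta)\,d\theta .
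$$

**Theorem 3 (The exponent is an integer).** *Assume Condition S with $k=\infty$, and Condition I. Let $i^*$ be the supremum of all $i$ for which the contact order is at least $i$. If $i^*=\infty$, then $\overline{\mathcal R}_n=O(N^{-s})$ for every $s$. Otherwise $i^*$ is odd, and for all large $n$,*
$$
cN^{-(i^*+1)/2}\le\overline{\mathcal R}_n\le CN^{-(i^*+1)/2}.
$$

Both proofs use Le Cam's two-point method. Define
$$
\Delta_x(\theta,\theta')=\max_yp_\theta(x,y)+\max_yp_{\theta'}(x,y)-\max_y\big(p_\theta(x,y)+p_{\theta'}(x,y)\big)\ge0,
$$
and put $\Delta=\int\Delta_x\,\mu(dx)$. For a nonempty proper subset $\mathcal A$ of the labels, let $a=\max_{z\in\mathcal A}p_z-\max_{z\notin\mathcal A}p_z$. Every label lies either in $\mathcal A$ or outside it, so
$$
\Delta_x(\theta,\theta')\ge\min\{|a(\theta)|,|a(\theta')|\}\qquad\text{if }a(\theta)a(\theta')<0 . \tag{7}
$$

**Lemma 6 (Two points).** *Assume Condition S and fix $L>0$. For all large $n$, every learner satisfies*
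$$
\mathcal R_n(\theta)+\mathcal R_n(\theta')\ge c\,\Delta(\theta,\theta')\qquad\text{whenever }\theta,\theta'\in\Lambda,\ |\theta-\theta'|\le L/\sqrt N .
$$

**Proof.** We may give the learner the labels of all $N$ samples. Every hypothesis satisfies $R_\theta(w)+R_{\theta'}(w)\ge\Delta(\theta,\theta')$. By Lemma 4, the Hellinger affinity between $p_\theta$ and $p_{\theta'}$ is at least $1-C/N$. The affinity between the laws $P,P'$ of the whole sample is therefore bounded below. The claim follows because $\int\min\{dP,dP'\}$ is at least half the square of this affinity. $\square$

**Proof of Theorem 2.** Let $\Lambda=(0,1)$, $\Omega=(-1,2)$ and $\mathcal Y=\{-1,1\}$. We assemble the model from blocks. A *block* is a probability space $(\mathcal X',\mu')$ with functions $f(\theta,x)\ge|a(\theta,x)|$. It defines unnormalized densities $(f\pm a)/2$ for the labels $\pm1$, whose gap is $|a|$. The $\theta$-derivatives of $f$ and $a$ of order at most $k$ must be bounded on $\Omega$ by a constant common to all blocks. For finite $\kappa$ we also require, with a common constant,
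$$
\int f\,\mathbf 1\{|a|\le tf\}\,d\mu'\le Ct^\kappa\qquad(\theta\in\Lambda,\ 0<t\le1). \tag{8}
$$
We use three types of block. In the first two, $\kappa$ is finite, $j=J-1$ and $u=\theta-x$.

*Type I, with location $\tau\in(0,1)$ and scale $\delta\in(0,1]$.* Put $b=(\kappa-2j)_+$, which lies in $[0,1]$ by (1), and $\sigma=\delta^{b/(2+\kappa)}$. Let $x$ be uniform on $[\tau,\tau+\delta]$, and set
$$
f=u^{2j}(\sigma^2+u^2),\qquad a=\tfrac14u^{2j+1}(\sigma+u^2).
$$
Since $|u|\le3$ and $\sigma\le1$, we have $|a|\le f$, and the derivatives are uniformly bounded. To check (8), we split the set $\{|a|\le tf\}$ in two.

Where $|u|\ge\sigma$, the bound $|a|/f\ge|u|/4$ gives $|u|\le4t$. Hence $f\le2(4t)^{2j+2}\le Ct^\kappa$ there.

Where $0<|u|<\sigma$, the bound $|a|/f\ge|u|/(8\sigma)$ gives $|u|\le8\sigma t$. This event has probability at most $\min\{1,16\sigma t/\delta\}\le(16\sigma t/\delta)^b$, and on it $f\le2\sigma^2(8\sigma t)^{2j}$. Its contribution is at most
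$$
Ct^{2j+b}\sigma^{2j+2+b}\delta^{-b}=Ct^{2j+b}\le Ct^\kappa .
$$
The equality holds because either $b=0$ and $\sigma=1$, or $2j+2+b=2+\kappa$. This proves (8).

For $x$ in the middle third of $[\tau,\tau+\delta]$, the values of $a$ at $\theta=\tau$ and $\theta=\tau+\delta$ have opposite signs and modulus at least $c\sigma\delta^{2j+1}$. Since $2j+1+b/(2+\kappa)=2r$, inequality (7) shows that the block has
$$
\Delta(\tau,\tau+\delta)\ge c\delta^{2r}. \tag{9}
$$

*Type II.* Let $x$ be uniform on $[0,1]$, and set $f=u^{2j}$ and $a=u^{2j+1}/2$. As $|u|\le2$, we have $|a|\le f$. The left side of (8) is at most $\int_{|u|\le2t}u^{2j}du=Ct^{2j+1}\le Ct^\kappa$. Using the middle third of $[\theta,\theta+\delta]$, we get
$$
\Delta(\theta,\theta+\delta)\ge c\delta^{2J}\qquad\text{whenever }\theta,\theta+\delta\in\Lambda,\ \delta>0. \tag{10}
$$

*Type III, with scale $\delta\in(0,1]$.* Let $x$ be uniform on $[0,2\pi]$, and set
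$$
S=\sin(x+\pi\theta/\delta),\qquad f=\delta^k|S|^{k+1},\qquad a=\delta^kS|S|^k .
$$
These functions are $C^k$, with derivatives up to order $k$ bounded uniformly in $\delta$. Since $|a|=f$, the block is noiseless, so (8) holds. Adding $\delta$ to $\theta$ replaces $a$ by $-a$, and hence
$$
\Delta(\theta,\theta+\delta)\ge c\delta^k\qquad\text{whenever }\theta,\theta+\delta\in\Lambda. \tag{11}
$$

*The model.* Choose $n_1<n_2<\cdots$ with $\epsilon_{n_l}\le4^{-l}$. Put $N_l=n_l+m(n_l)$ and $\delta_l=N_l^{-1/2}$. Let $\tau_1,\tau_2,\dots$ enumerate the rationals in $\Lambda$.

- If $k\ge2J$, let block $0$ be of Type II, and let block $l\ge1$ be of Type I with location $\tau_l$ and scale $\delta_l$.
- Otherwise, let block $l\ge1$ be of Type III with scale $\delta_l$.

Take the disjoint union of the blocks, and multiply the measure of block $l$ by $c_02^{-l}$. Choose $c_0>0$ so small that the blocks have total mass at most $1/4$ for every $\theta\in\Omega$.

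Add two further features. The first has probability $(2+\theta)/8$, and its label is $1$ with probability $(14+\theta)/20$. The second receives the remaining mass, which is at least $1/4$, and its label is $1$ with probability $3/4$.

Condition S follows from the uniform bounds and dominated convergence. The two added features satisfy Massart's condition. Condition M therefore follows from (8), or from the absence of noise in Type III when $\kappa=\infty$. The first added feature ensures Condition I and $I_{XY}>I_X$. If $k\ge2J$, all densities are polynomials in $\theta$ of bounded degree with bounded coefficients.

*The lower bounds.* Fix a learner. By Lemma 6 and (9)–(11), for all large $l$,
$$
\mathcal R_{n_l}(\theta)+\mathcal R_{n_l}(\theta+\delta_l)\ge c2^{-l}N_l^{-\lambda}\ge c2^l\epsilon_{n_l}N_l^{-\lambda}, \tag{12}
$$
provided that both parameters lie in $\Lambda$. This holds with $\lambda=r_k$ for $\theta=\tau_l$, and with $\lambda=s_k$ for every $\theta$.

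For a positive integer $K$, let
$$
E_K(\lambda)=\{\theta\in\Lambda:\ \mathcal R_n(\theta)\le K\epsilon_nN^{-\lambda}\text{ for all }n\}.
$$
The model is continuous in total variation, so each $\mathcal R_n$ is continuous and $E_K(\lambda)$ is closed in $\Lambda$. Every open subinterval of $\Lambda$ contains both $\tau_l$ and $\tau_l+\delta_l$ for infinitely many $l$. By (12), $E_K(r_k)$ has empty interior. Item 1 follows from Baire's theorem.

Suppose that $E_K(s_k)$ had positive measure. By Steinhaus's theorem, its difference set would contain a neighbourhood of $0$. It would then contain a pair $\theta,\theta+\delta_l$ for every large $l$, contradicting (12). Taking the union over $K$ proves Item 2. $\square$

**Proof of Theorem 3.** Integrate (6) over $\Lambda$ and apply Item 2 of Lemma 3. This gives $\overline{\mathcal R}_n=O(N^{-(i+1)/2})$ for every finite $i$ with $1\le i\le i^*$, which proves both upper bounds.

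Now let $i=i^*$ be finite. There is a non-null set of features $x$ for which the differences $p_y-p_{y'}$ have order at least $i$ at all their contact points, and order exactly $i$ at one of them. Fix such an $x$. Apply case (i) of Lemma 2 at that contact point, and let $a=\max_{z\in\mathcal A}p_z-\max_{z\notin\mathcal A}p_z$.

Take any fibre of the tube, and place its switch at $u=0$. At each point, $a$ equals one of the test functions, and each of these has order at most $i$ along the fibre. Therefore
$$
|a|\ge c|u|^i\qquad\text{for small }|u|, \tag{13}
$$
with a constant that depends on the fibre. By the definition of a switch, $a$ is then strictly positive on one side of $0$ and strictly negative on the other.

The sets $F_z$ cover $\Lambda$. Thus there is a sequence tending to $0$ on the positive side within one $F_z$ with $z\in\mathcal A$. Likewise, there is such a sequence on the negative side within one $F_{z'}$ with $z'\notin\mathcal A$. The switch is therefore a contact point of $z,z'$. Along the fibre, $p_z-p_{z'}$ has order at least $i$ there by the choice of $x$, and at most $i$ by Lemma 2. It takes both signs arbitrarily near $0$, so $i$ is odd.

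Let $v$ be the direction of the tube, and let $\delta=N^{-1/2}$. For large $n$, (7) and (13) give $\Delta_x(\theta,\theta+\delta v)\ge c\delta^i$ on the part $-2\delta/3\le u\le-\delta/3$ of the fibre. Applying Fatou's lemma over the fibres, we get
$$
\liminf_{n\to\infty}\ \delta^{-i-1}\int_{\Lambda\cap(\Lambda-\delta v)}\Delta_x(\theta,\theta+\delta v)\,d\theta>0 . \tag{14}
$$
There are only countably many $v\in\mathbb Q^d$, so one of them satisfies (14) on a set of features of positive measure. For this $v$, Lemma 6 and Fatou's lemma in $x$ give, for every learner and all large $n$,
$$
2\int_\Lambda\mathcal R_n(\theta)\,d\theta\ge c\int_{\Lambda\cap(\Lambda-\delta v)}\Delta(\theta,\theta+\delta v)\,d\theta\ge c\,\delta^{i+1}.\qquad\square
$$

## 6 COMPARISONS AND EXAMPLES

Zhu (2020) expected that his moment assumptions, Conditions 2–4 of that paper, could be removed. For the order of the 0–1 risk, Theorem 1 confirms this under the integrable bound of Condition S and the identifiability of Condition I. Theorem 2 shows that the rate $1/N$ is then optimal for twice differentiable models. We do not address his leading constants or his results for exponentially concave losses.

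If instead the moment assumptions are kept and read uniformly, the rate can be improved much further. His Condition 3 asks for moment generating functions of the second derivatives of the log-density. Read as a two-sided bound under $\mathbb P_{\theta_0}$ that is uniform near $\theta_0$, it implies the hypothesis of the next statement.

**Proposition 1 (Exponential rate).** *Assume Conditions S, M and I with $\kappa>1$. Suppose that on some open ball $U\subset\Lambda$ centred at $\theta_0$,*
$$
\sup_{\theta\in U}\mathbb E_{\theta_0}\big\{\|\nabla_\theta^2\log p_\theta(X)\|\,\mathbf 1\{p_\theta(X)>0\}\big\}<\infty .
$$
*Then the learner of Theorem 1 satisfies $\mathcal R_n(\theta_0)\le Ce^{-cn}$.*

**Proof.** Fix $\theta'\in U$. By Fubini's theorem, for $\mathbb P_{\theta_0}$-almost every $x$, the second derivative of $\log f$ is integrable over the part of $[\theta_0,\theta']$ where $f>0$. We also have $f(\theta_0)>0$. If $f$ had a first zero on the segment, $\log f$ would stay bounded on the way to it, which is impossible. By Lemma 1(a), the segment contains no contact point. Hence $w_{\theta'}(x)=w_{\theta_0}(x)$, and $R_{\theta_0}(w_{\theta'})=0$. The risk is therefore at most $\mathbb P_{\theta_0}\{\hat\theta\notin U\}$, and Lemma 5 applies. $\square$

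The closest earlier work is Audibert and Tsybakov (2007). Their Proposition 3.4 shows that a Lipschitz regression function cannot cross $1/2$ in the interior of the support when $\kappa>1$ and the density is bounded below. Their explanation, that the margin condition limits the time spent near a tie, is also the starting point of Lemma 1. We apply it in the parameter and let the density vanish, which turns one threshold into infinitely many. Exponential rates under Massart's condition, in nonparametric settings, appear in their Proposition 3.7 and in Koltchinskii and Beznosova (2005).

Combined with Lemma 5, the argument of their Lemma 3.1 gives the exponent $(1+\kappa)/2$ if $p_\theta(y\mid x)$ is Lipschitz in $\theta$, uniformly in $x$. Theorem 1 needs no such assumption. Its worst-case exponent $r$ is strictly larger than $(1+\kappa)/2$ on the intervals $(1,2),(3,4),\dots$. On the intervals $(0,1],(2,3],\dots$ it is strictly smaller. There, Theorem 2 shows that the exponent $(1+\kappa)/2$ can fail even when the densities are polynomials in $\theta$. The exponent $J$ at almost every parameter is $(1+\kappa)/2$ rounded up.

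Up to normalization, $\overline{\mathcal R}_n$ is a semi-supervised version of the minimum excess risk, which Xu and Raginsky (2022) bound from above. The order $1/n$ is classical for regular discriminant analysis (Efron, 1975). For a single testing problem, the asymptotics of the Bayes risk go back at least to Johnson and Truax (1974). Theorem 3 assumes nothing about the regularity of the decision boundary, and it excludes every non-integer exponent. Lower bounds at a distribution that does not change with $n$, as in Theorem 2, were studied by Antos and Lugosi (1998).

We close with two examples. In the mixture of Castelli and Cover (1996), which Zhu also discusses,
$$
p_\theta(x,1)=2\theta x,\qquad p_\theta(x,2)=2(1-\theta)(1-x),\qquad0\le x\le1 .
$$
Take $\Lambda=(1/4,3/4)$. The difference of the two densities is $2(\theta+x-1)$, so the contact order is $1$. Theorem 3 gives $\overline{\mathcal R}_n\asymp1/(n+m)$, although Massart's condition fails.

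For the second example, fix an integer $j\ge0$ and a bounded open interval $\Lambda$. Let $X=\theta+W$, where $W$ has density proportional to $w^{2j}e^{-w^2/2}$, and let
$$
\mathbb P\{Y=1\mid X\}=\tfrac12(1+\tanh W).
$$
Conditions S and I hold with $k=\infty$, and Condition M holds with $\kappa=2j+1$. The difference of the two joint densities is proportional to $w^{2j}e^{-w^2/2}\tanh w$ at $w=x-\theta$, so the contact order is $2j+1$. Hence $\overline{\mathcal R}_n\asymp(n+m)^{-(j+1)}$, and every positive integer occurs as an exponent in Theorem 3.

## Supplementary Materials

### A Proof of Lemma 2

In both cases $y\in\mathcal A$ and $y'\notin\mathcal A$, and every test function $h$ has order at most $i$ at $\xi$. Thus there is $i_h\le i$ for which $v\mapsto\partial_v^{i_h}h(\xi)$ is a nonzero polynomial. Choose a basis $v_1,\dots,v_d\in\mathbb Q^d$ that avoids the zeros of these finitely many polynomials. Let $U\subset\Lambda$ be an open parallelepiped around $\xi$, with edges in these directions, so small that none of the derivatives $\partial_{v_l}^{i_h}h$ vanishes on $U$.

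On every segment of $U$ parallel to some $v_l$, each test function then has order at most $i$ at every point. By Rolle's theorem it has finitely many zeros on the segment, so its zero set in $U$ is null.

Put $a=\max_{z\in\mathcal A}p_z-\max_{z\notin\mathcal A}p_z$. Its zero set in $U$ is also null. In case (i), this is because $a$ equals one of the test functions at each point. In case (ii), $a=0$ implies $g=0$, and both $\{g=0<f\}$ and $\{f=0\}\cap U$ are null.

Since $\xi\in F_y\cap F_{y'}$, the set $U$ contains a nonempty open set on which $a\ge0$ and another on which $a\le0$. Hence $a$ takes each strict sign on a set of positive measure.

Suppose that $a$ did not take both strict signs on any segment of $U$ parallel to one of the $v_l$. Then $\operatorname{sgn}a$ would agree almost everywhere with its average in each of the $d$ directions. It would therefore be constant almost everywhere, a contradiction. So $a$ takes both strict signs on one such segment. By continuity it does so on all nearby parallel segments, and these form the required tube.

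On a fibre, orient the coordinate so that $a(u_1)>0>a(u_2)$ with $u_1<u_2$, and let $u_0=\sup\{u<u_2:a(u)>0\}$. Then $u_0<u_2$, we have $a>0$ along a sequence increasing to $u_0$, and $a\le0$ on $[u_0,u_2]$. Passing to subsequences, one label in $\mathcal A$ is maximal along a sequence from the left, and one label outside $\mathcal A$ is maximal along a sequence from the right. Thus $u_0$ is a switch. $\square$

### B Proof of Lemma 5

Take $\theta_1\in\overline\Lambda$ and a unit vector $v_1$, and consider the bounded function $\phi_1(x)=\operatorname{sgn}\partial_{v_1}p_{\theta_1}(x)$. The derivative $\partial_v\mathbb E_\theta\{\phi_1(X)\}$ is continuous in $(\theta,v)$. At $(\theta_1,v_1)$ it equals $\int|\partial_{v_1}p_{\theta_1}(x)|\,\mu(dx)$, which is positive because $I_X(\theta_1)$ is positive definite.

By compactness, there is a bounded vector-valued function $\phi$ such that $\Phi(\theta)=\mathbb E_\theta\{\phi(X)\}$ satisfies $|\partial_v\Phi|\ge c$ on $\overline\Lambda$ for all unit vectors $v$. The second derivatives of $\Phi$ are bounded. Hence, for some $\eta>0$,
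$$
|\Phi(\theta)-\Phi(\theta')|\ge c|\theta-\theta'|\qquad\text{for }\theta,\theta'\in\overline\Lambda,\ |\theta-\theta'|\le2\eta . \tag{15}
$$
Any two distinct parameters in $\overline\Lambda$ give different probabilities to some event in $\mathcal X\times\mathcal Y$. A second compactness argument yields a bounded vector-valued function $\psi(x,y)$ with
$$
|\mathbb E_\theta\{\psi\}-\mathbb E_{\theta'}\{\psi\}|\ge c\qquad\text{for }\theta,\theta'\in\overline\Lambda,\ |\theta-\theta'|\ge\eta . \tag{16}
$$

Let $\bar\psi$ be the mean of $\psi$ over the $n$ labeled samples, and $\bar\phi$ the mean of $\phi$ over all $N$ features. Fix a dense sequence in $\Lambda$. Let $\tilde\theta$ be its first element that minimizes $\vartheta\mapsto|\mathbb E_\vartheta\{\psi\}-\bar\psi|$ to within $1/n$. Among the elements at distance less than $\eta$ from $\tilde\theta$, let $\hat\theta$ be the first that minimizes $\vartheta\mapsto|\Phi(\vartheta)-\bar\phi|$ to within $1/N$.

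Put $\mathcal G=\{|\tilde\theta-\theta|<\eta\}$. We have
$$
|\mathbb E_{\tilde\theta}\{\psi\}-\mathbb E_\theta\{\psi\}|\le2|\bar\psi-\mathbb E_\theta\{\psi\}|+1/n ,
$$
so (16) and Hoeffding's inequality give $\mathbb P_\theta(\mathcal G^c)\le Ce^{-cn}$. On $\mathcal G$, the true parameter lies in the ball over which $\hat\theta$ is chosen, and (15) gives
$$
c|\hat\theta-\theta|\le2|\bar\phi-\Phi(\theta)|+1/N .
$$
Hoeffding's inequality applied to $\bar\phi$ completes the proof. $\square$
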